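\documentclass[a4paper,12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\fid}{\mathsf{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fcr}{\overline{\mathrm{FCR}}}

\title{The exact worst-case false confidence of fiducial inference in invariant models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an invariant statistical model, the fiducial distribution gives exact confidence regions, yet it can assign small probability to a true hypothesis far too often. Martin (2023) found a condition that rules out this false confidence for every error distribution, and asked for necessary conditions. We determine both when false confidence is possible and how severe it can be. Every Borel hypothesis $A$, on any second countable locally compact group, has a directed clique number $\kappa(A)\in[1,\infty]$ such that its worst-case false confidence rate at level $\alpha$ is exactly $\kappa(A)\alpha$, as long as this is below $1/2$. The proof uses Nash equilibria. We deduce a necessary and sufficient condition for freedom from false confidence, which is the same at every level below $1/2$. On a connected Lie group, a marginal fiducial distribution is a confidence distribution for all error distributions exactly when each sublevel set comes from a translation, affine or projective action on the line. For rotations in three or more dimensions, no nontrivial hypothesis is safe.
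\end{abstract}

\section{Introduction}
\label{S:intro}

Fisher's fiducial argument is most convincing in models with a group structure. Once the group is given, the argument is unambiguous, it agrees with Bayesian inference under the right Haar prior \citep{fraser1968}, and it produces exact confidence regions. But \citet{stein1959} showed that this reliability does not extend to everything one can compute from the fiducial distribution. The \emph{false confidence theorem} of \citet{balch2019} shows that the difficulty is general: some true hypotheses receive small probability too often. A user then needs to know which hypotheses these are, and how bad the problem is.

The general answers available so far are sufficient conditions. \citet{hora1966} obtained exact fiducial limits for invariantly estimable functions, and \citet{dawid1982} did so for monotone reductions of a functional model; see also \citet{dawid2020} and, for the normal location--scale model, \citet{pedersen1978}. \citet[Theorem~2]{martin2023} proved that sublevel sets of homomorphisms into ordered groups are free of false confidence in every invariant model, and left necessity open. In the other direction, \citet{martin2024} exhibited a class of afflicted hypotheses in the Gaussian location model, and posed the problem of diagnosing the existence and severity of false confidence. The review by \citet{martin2025} lists its cause as an open question.

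This paper solves these problems in the setting of Martin's theorem, where the group is given and the guarantee must hold for all error distributions. After some background in Section~\ref{S:background}, we show in Section~\ref{S:rate} that the worst-case false confidence rate is exactly linear in the level until it reaches $1/2$, and we identify the slope. The idea is that a fiducial probability is the rank of the realized error among independent copies, under a comparison that need not be transitive. False confidence is caused by the cycles of this comparison. Section~\ref{S:safe} gives the necessary and sufficient conditions, and Section~\ref{S:marginal} classifies the features for which fiducial marginalization is reliable. A particular model can do better than the worst case, so Section~\ref{S:single} shows that the worst case is already attained, conditionally on the residuals, in regression with Student errors.

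\section{Background}
\label{S:background}

\subsection{Problem setup}

The parameter space is a second countable, locally compact Hausdorff group $\G$, with identity $e$ and left Haar measure $\lambda$. ``Null'' always refers to Haar measure. An \emph{error law} is a probability measure on $\G$ that is absolutely continuous with respect to $\lambda$.

\begin{asmp}
The data $X$ are equivalent to a pair $(T,U)$, where $T=\theta H\in\G$ and the distribution of $(H,U)$ does not depend on $\theta$. The conditional distribution $\mu_u$ of $H$, given $U=u$, is an error law.
\end{asmp}

We call this an \emph{invariant model} on $\G$. It is the position--orbit form of the models in \citet[Sec.~3]{martin2023}. Every error law $\mu$ defines one, namely $X=\theta H$ with $H\sim\mu$. Given $x=(t,u)$, the fiducial distribution is $\fid_x(A)=\mu_u\{h: th^{-1}\in A\}$. So, under $\prob_\theta$ and given $U=u$,
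\begin{equation}
\label{eq:q}
\fid_X(A)=q(H), \quad\text{where}\quad q(h)=\mu\{h':\theta hh'^{-1}\in A\},\quad H\sim\mu=\mu_u.
\end{equation}

\subsection{False confidence}

A \emph{hypothesis} is a nonempty Borel set $A\subseteq\G$ whose complement is not null; if the complement is null, then $\fid_x(A)\equiv 1$ and there is nothing to discuss. In a given model, $A$ is free of false confidence at level $\alpha\in(0,1)$ if $\prob_\theta\{\fid_X(A)\le\alpha\}\le\alpha$ for all $\theta\in A$. Its \emph{worst-case false confidence rate} is
\[
\fcr(\alpha,A)=\sup_{\text{models}}\ \sup_{\theta\in A}\ \prob_\theta\{\fid_X(A)\le\alpha\},
\]
where the first supremum is over all invariant models on $\G$. We call $A$ \emph{safe at level $\alpha$} if $\fcr(\alpha,A)\le\alpha$. As in \citet{martin2023}, $A$ is the true hypothesis; \citet{martin2024,martin2025} states the same notion in terms of the false one, $A^c$.

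\subsection{Directed graphs}

Digraphs here are finite and have no loops, but both $i\to j$ and $j\to i$ may be arcs. Cycles are directed and have length at least 2. Call weights $w_i\ge0$ on the vertices of a digraph $D$ \emph{feasible} if
\[
\sum_{j:\,i\not\to j}w_j\le1\quad\text{for every $i$ with $w_i>0$},
\]
where the sum includes $j=i$. Let $\kappa(D)$ be the supremum of $\sum_i w_i$ over feasible weights.

If $D$ is acyclic, then $\kappa(D)=1$, because some vertex in the support of $w$ has no arc to the rest of the support. A cycle of length $n$ has $\kappa\ge n/(n-1)$, by taking equal weights. The complete digraph on $n$ vertices has $\kappa=n$. More generally, the theorem of \citet{motzkin1965} shows that $\kappa(D)$ is the clique number when $D$ is symmetric, so we regard $\kappa$ as a directed clique number.

We will use the existence of symmetric equilibria in symmetric two-person games \citep[Theorem~2]{nash1951}, in the following form. For every real square matrix $M$, there are a probability vector $x$ and a number $v$ such that
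\begin{equation}
\label{eq:nash}
(Mx)_i\ge v\ \text{ for all $i$},\quad\text{with equality when $x_i>0$}.
\end{equation}

\section{The severity of false confidence}
\label{S:rate}

\subsection{The multiplier of a hypothesis}

\begin{defn}
\label{def:kappa}
Let $A$ be a hypothesis. A digraph $D$ on $\{1,\ldots,n\}$ \emph{occurs at} $\theta\in\G$ if the set of $(b_1,\ldots,b_n)\in(A^c)^n$ satisfying
\[
b_ib_j^{-1}\theta\in A^c\quad\text{for every arc $i\to j$ of $D$}
\]
is not null in $\G^n$. The \emph{multiplier} of $A$ is
\[
\kappa(A)=\sup\{\kappa(D): \text{$D$ occurs at some $\theta\in A$}\}\in[1,\infty].
\]
\end{defn}

The vertices are false parameter values. An arc says that the transformation carrying one of them to another also carries $\theta$ to a false value. If $A$ is closed, then these conditions are open, so $D$ occurs as soon as one such tuple exists. No statistical model enters the definition.

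To relate this to \eqref{eq:q}, fix $\theta\in A$ and set
\[
\Gamma=\{(h,h')\in\G^2:\theta hh'^{-1}\in A^c\}.
\]
Viewing $\Gamma$ as a set of arcs on $\G$, $q(h)$ is the $\mu$-mass of the points to which $h$ has no arc. Moreover, if $b_i=\theta h_ih_0^{-1}$, then
\begin{equation}
\label{eq:dictionary}
(h_i,h_0)\in\Gamma\iff b_i\in A^c,\qquad (h_i,h_j)\in\Gamma\iff b_ib_j^{-1}\theta\in A^c.
\end{equation}
So the digraphs that occur at $\theta$ are those found among the in-neighbors of a single point $h_0$.

\subsection{Two lemmas}

The first lemma is the main step. It bounds degrees in a whole digraph using only information about its in-neighborhoods. It plays the role that the tournament inequality of \citet{landau1953} plays in the analysis of the jackknife+ by \citet{barber2021}, from which we borrow the idea of combining a degree bound with exchangeability. Equilibria of games have been used before in degree problems for tournaments \citep{dcfisher1996}.

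\begin{lem}
\label{lem:finite}
Let $K\in[1,\infty)$. Consider a digraph on $n$ vertices in which every nonempty in-neighborhood $\{i:i\to j\}$ induces a digraph with $\kappa\le K$. Put $q_i=n^{-1}\#\{j:i\not\to j\}$. If $R$ is a nonempty set of vertices with $p:=|R|/n\le K/(K+1)$, then $q_i\ge p/K$ for some $i\in R$.
\end{lem}

\begin{proof}
Let $M_{ij}=1\{i\not\to j\}$, so that $M_{ii}=1$. Apply \eqref{eq:nash} to the transpose of the restriction of $M$ to $R$. This gives a probability vector $x$ on $R$ and $v\ge0$ such that the numbers $c_j=\sum_{i\in R}x_iM_{ij}$ satisfy $c_j\ge v$ for $j\in R$, with equality when $x_j>0$.

Now take $j\notin R$ and let $I=\{i: x_i>0,\ i\to j\}$, so that $c_j=1-x(I)$. We claim that $x(I)\le Kv$. We may assume $I$ is nonempty. Apply \eqref{eq:nash} again, to the restriction of $M$ to $I$, obtaining a probability vector $y$ on $I$ and a value $v'=y^\top My>0$. The weights $y/v'$ are feasible for the in-neighborhood of $j$, so $1/v'\le K$. Also,
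\[
v'\,x(I)\le\sum_{i,l\in I}x_iM_{il}\,y_l\le\sum_{l\in I}c_l\,y_l=v.
\]
This proves the claim, so $c_j\ge(1-Kv)_+$ for $j\notin R$. Since $1-p\ge p/K$,
\[
\sum_{i\in R}x_iq_i=\frac1n\sum_{j=1}^n c_j\ge pv+(1-p)(1-Kv)_+\ge\frac pK\{Kv+(1-Kv)_+\}\ge\frac pK. \qedhere
\]
\end{proof}

The second lemma is a standard blow-up argument. It turns a finite configuration into error laws.

\begin{lem}
\label{lem:blowup}
Let $D$ be a digraph. Suppose that the tuples $(h_i)$ with $(h_i,h_j)\in\Gamma$ for every arc $i\to j$ form a non-null set. Then, for each $\eps>0$, there are error laws $\mu_i$ with $(\mu_i\times\mu_j)(\Gamma)>1-\eps$ for every arc $i\to j$.
\end{lem}

\begin{proof}
Take a probability measure $\nu$ equivalent to $\lambda$, and a refining sequence of finite partitions that generates the Borel sets of $\G$. By martingale convergence, for almost every $(h,h')\in\Gamma$, the $(\nu\times\nu)$-proportion of $\Gamma$ in the product of the cells containing $h$ and $h'$ tends to 1. Choose a tuple for which this holds at every arc and all of whose cells have positive measure. Let $\mu_i$ be $\nu$ conditioned on the cell containing $h_i$ in a sufficiently fine partition.
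\end{proof}

\subsection{The exact rate}

\begin{thm}
\label{thm:rate}
Let $A$ be a hypothesis and $\kappa=\kappa(A)$. Then $\fcr(\alpha,A)\ge\min(1,\kappa\alpha)$ for every $\alpha\in(0,1)$, and
\[
\fcr(\alpha,A)=\kappa\alpha\quad\text{for all}\quad 0<\alpha<\frac1{\kappa+1}.
\]
In particular, $\min\{\fcr(\alpha,A),\tfrac12\}=\min\{\kappa\alpha,\tfrac12\}$ for every $\alpha\in(0,1)$. The upper bound also holds conditionally on $U$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Suppose $\kappa<\infty$ and $\alpha<\alpha'<1/(\kappa+1)$. Fix $\theta\in A$ and an error law $\mu$. Draw $H_1,H_2,\ldots$ independently from $\mu$, and let $D_n$ be the digraph on $\{1,\ldots,n\}$ with $i\to j$ when $(H_i,H_j)\in\Gamma$. It has no loops because $\theta\in A$.

Given $H_j$, the points $\theta H_iH_j^{-1}$, $i\ne j$, have a joint density. By \eqref{eq:dictionary}, any digraph that is induced on the in-neighbors of $j$ with positive probability therefore occurs at $\theta$. So, almost surely, Lemma~\ref{lem:finite} applies to $D_n$ with $K=\kappa$.

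For large $n$, the integer $r=\lfloor\kappa\alpha'n\rfloor+1$ satisfies $r/n\le\kappa/(\kappa+1)$. Then any $r$ vertices include one with $q_i\ge r/(n\kappa)>\alpha'$. Hence at most $\kappa\alpha'n$ vertices have $q_i\le\alpha'$, and exchangeability gives $\prob(q_1\le\alpha')\le\kappa\alpha'$. As $n\to\infty$, $q_1\to q(H_1)$ almost surely. By Fatou's lemma, $\prob\{q(H_1)\le\alpha\}\le\kappa\alpha'$. Let $\alpha'\downarrow\alpha$. By \eqref{eq:q}, this is the conditional bound, and averaging over $U$ gives the unconditional one.

\emph{Lower bound.} Let $D$ occur at $\theta\in A$, and let $w$ be feasible with total $W>0$. Delete the vertices of weight zero and call the rest $1,\ldots,n$. Add a vertex $0$ and all arcs $i\to0$. By \eqref{eq:dictionary} and Fubini's theorem, Lemma~\ref{lem:blowup} applies to the enlarged digraph, giving $\mu_0,\ldots,\mu_n$. For $0<\tau<\min(\alpha,1/W)$, set
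\begin{equation}
\label{eq:mixture}
\mu=(1-\tau W)\mu_0+\tau\sum_{i=1}^n w_i\mu_i.
\end{equation}
For each $i\ge1$, feasibility gives
\[
q(h)\le\tau+\sum_{j:\,i\to j}\mu_j\{h':(h,h')\notin\Gamma\}.
\]
When $h\sim\mu_i$, the last sum has mean at most $n\eps$. By Markov's inequality,
\[
\mu\{q\le\alpha\}\ge\tau W\{1-n\eps/(\alpha-\tau)\}.
\]
Let $\eps\downarrow0$, then let $\tau\uparrow\min(\alpha,1/W)$, and take the supremum over $D$ and $w$.
\end{proof}

The theorem says exactly how much a fiducial probability must be inflated to become reliable. If $\kappa(A)<\infty$, then $\min\{1,\kappa(A)\fid_X(A)\}$ is a valid p-value for $A$ at all levels below $1/2$, in every invariant model. No smaller multiplier works. If $\kappa(A)=\infty$, then the worst-case rate is 1 at every level.

\subsection{Example}
\label{SS:circle}

\citet{martin2023} illustrates fiducial marginalization with a mean direction $\Theta$ on the circle and the feature $\cos\Theta$. One-sided hypotheses about this feature are arcs. For arcs we can find the rate at every level.

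\begin{prop}
\label{prop:circle}
Let $\G=\RR/2\pi\mathbb{Z}$, and let $A$ be a closed arc of length $L\in(0,2\pi)$. Then $\kappa=\kappa(A)=\lceil4\pi/L\rceil-2$, and
\[
\fcr(\alpha,A)=\begin{cases}\kappa\alpha&\text{if $\alpha<1/(\kappa+1)$},\\ 1&\text{otherwise.}\end{cases}
\]
\end{prop}

\begin{proof}
Identify $A^c$ with an open interval of length $2\pi-L$, and put $m=\lceil(2\pi-L)/(L/2)\rceil=\lceil4\pi/L\rceil-2$. Let $(b_i)$ realize a digraph at $\theta\in A$, with feasible weights $w$. After a reflection we may assume $[\theta,\theta+L/2]\subseteq A$. Cut $A^c$ into $m$ intervals of length at most $L/2$. Among the vertices of positive weight in one interval, a vertex with the largest $b_i$ has no arc to the others. So each interval has weight at most 1, and $\kappa\le m$.

Now let $\theta$ be the midpoint of $A$. There are $m$ points in $A^c$ with consecutive gaps greater than $L/2$. They realize the complete digraph, so $\kappa=m$. Finally, let $\mu$ give equal mass to short arcs around $m+1$ equally spaced points. The spacing exceeds $L/2$, so $q(H)=1/(m+1)$ almost surely. Theorem~\ref{thm:rate} gives the rest.
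\end{proof}

At $\alpha=0.05$, the worst-case rate is $0.10$ for a semicircle and $0.30$ for a quadrant. An arc is safe at levels below $1/2$ exactly when it covers at least two thirds of the circle. The example also shows that every positive integer is a multiplier, and that the range of $\alpha$ in Theorem~\ref{thm:rate} cannot be enlarged in general.

\section{Which hypotheses are safe?}
\label{S:safe}

\subsection{Necessary and sufficient conditions}

Indices in a cycle are taken modulo its length.

\begin{thm}
\label{thm:char}
Let $A$ be a hypothesis, and let $B$ be the interior of $A^c$.
\begin{itemize}
\item[(a)] Fix any $\alpha\in(0,1/2)$. Then $A$ is safe at level $\alpha$ if and only if $A^c\setminus B$ is null and there are no $\theta\in A$, $n\ge2$ and $b_1,\ldots,b_n\in B$ such that
\begin{equation}
\label{eq:cycle}
b_ib_{i+1}^{-1}\theta\in B,\quad i=1,\ldots,n.
\end{equation}
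These conditions are also necessary for safety at any level in $[1/2,1)$.
\item[(b)] $A$ is safe at every level in $(0,1)$ if and only if $A^c\setminus B$ is null and, for every $\theta\in A$, the semigroup generated by $\theta^{-1}B$ does not contain $e$.
\end{itemize}
\end{thm}

\begin{proof}
(a) By Theorem~\ref{thm:rate}, safety at any one level implies $\kappa(A)=1$, and $\kappa(A)=1$ implies safety at all levels below $1/2$. Also, $\kappa(A)=1$ exactly when no cycle occurs at a point of $A$. If $A^c\setminus B$ is null, then $B$ can replace $A^c$ in Definition~\ref{def:kappa}. As $B$ is open, a cycle then occurs exactly when \eqref{eq:cycle} has a solution. So it remains to show that $\kappa(A)=1$ forces $A^c\setminus B$ to be null.

Let $O$ be the set of $\theta\in\G$ at which the 2-cycle occurs. With $\nu$ a probability measure equivalent to $\lambda$, this is the set where
\[
(\nu\times\nu)\{(b,b')\in(A^c)^2: bb'^{-1}\theta\in A^c,\ b'b^{-1}\theta\in A^c\}>0.
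\]
The left side is continuous in $\theta$, since $bb'^{-1}$ and $b'b^{-1}$ have densities and translation is continuous in $L^1$. So $O$ is open. It misses $A$, and hence $O\subseteq B$.

Suppose $A^c\setminus O$ contains a non-null compact set $C$. Then $C\cap gC\cap g^{-1}C$ is non-null for all $g$ in some neighborhood $V$ of $e$. By Fubini's theorem, there is $\theta\in C$ such that $g\theta,g^{-1}\theta\in C$ for a non-null set of $g\in V$. For each such $g$, a non-null set of $b'\in C$ has $b:=gb'\in C$. Thus $\theta\in O$, a contradiction. So $A^c\setminus O$ is null, as required.

(b) Consider the condition
\begin{equation}
\label{eq:free}
\{(h_1,\ldots,h_n):\theta h_ih_{i+1}^{-1}\in A^c\text{ for all }i\}\text{ is null, for all $\theta\in A$ and $n\ge2$}.
\end{equation}
Under \eqref{eq:free}, the digraph $D_n$ in the proof of Theorem~\ref{thm:rate} is almost surely acyclic. Any $r$ of its vertices then include one with no arc to the others, and hence with $q_i\ge r/n$. The same exchangeability argument shows that \eqref{eq:free} implies safety at every level. The conditions in (b) imply \eqref{eq:free}, because the elements $h_ih_{i+1}^{-1}$ have product $e$.

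Conversely, let $A$ be safe at every level. By (a), $A^c\setminus B$ is null. Suppose $s_1\cdots s_n=e$ with $s_i\in\theta^{-1}B$ and $\theta\in A$; necessarily $n\ge2$. The points $h_i=s_i\cdots s_n$ have neighborhoods $E_i$ with $E_i\times E_{i+1}\subseteq\Gamma$. An equal mixture of error laws on these neighborhoods has $q(H)\le1-1/n$ almost surely. This contradicts safety at level $1-1/n$.
\end{proof}

Part (b) answers the question as \citet{martin2023} posed it, with all levels included. His hypotheses $\{\psi\lesssim k\}$ satisfy \eqref{eq:free}, because the homomorphism $\psi$ is strictly positive on $\theta^{-1}A^c$. Part (a) concerns the levels used in practice. Proposition~\ref{prop:circle} shows that it admits strictly more hypotheses.

Since \eqref{eq:cycle} is an open condition on $\theta$, a safe hypothesis has no such cycle at any point of its closure either. We use this repeatedly below.

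\subsection{Location, scale and rotation}

The group for linear regression with unknown scale is $\RR^d\times(0,\infty)$, with $(\beta,\sigma)(\beta',\sigma')=(\beta+\sigma\beta',\sigma\sigma')$. For this group and for $\RR^d$, a connected alternative allows only the two extremes.

\begin{prop}
\label{prop:convex}
Let $\G$ be $\RR^d$ or $\RR^d\times(0,\infty)$. Let $A$ be a closed hypothesis whose complement $B$ is connected. If $B$ is convex, then $A$ is safe at every level. Otherwise $\fcr(\alpha,A)=1$ for every $\alpha$, and for $\G=\RR^d$ this supremum is approached by Gaussian error laws.
\end{prop}

\begin{proof}
We treat the second group; for the first, set $\sigma=1$. Left and right translations are affine maps, and the one-parameter subgroups trace out the lines through $e$ within $\G$.

Let $B$ be convex and $\theta\in A$. By separation, some function $\omega(\beta,\sigma)=a^\top\beta+c(\sigma-1)$ is positive on $\theta^{-1}B$. For $g=(\beta,\sigma)$ we have $\omega(gg')=\omega(g)+\sigma\omega(g')$. So $\{\omega>0\}$ is a semigroup not containing $e$, and Theorem~\ref{thm:char}(b) applies.

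If $B$ is not convex, we first find a point of strict concavity, by a classical argument of the Tietze--Nakajima type. There are $a,b,c\in B$ with $[a,b],[b,c]\subseteq B$ but $[a,c]\not\subseteq B$. Otherwise, being joined by a segment in $B$ would be an equivalence relation with open classes, and the connected set $B$ would be convex. Move $a$ and $c$ slightly further from $b$. The triangle $\Delta$ with these vertices then has two sides in $B$ and an interior point in $A$.

Choose affine coordinates in its plane with $b=0$ and $\Delta=\{x,y\ge0,\ x+y\le1\}$. For small $\eps>0$, the strictly concave function $\phi=x+y-\eps(x^2+y^2)$ attains its minimum over $\Delta\cap A$ at an interior point $\theta$ of $\Delta$. On the tangent line to the level curve at $\theta$, we have $\phi<\phi(\theta)$ except at $\theta$. So, for some $Y$ in the Lie algebra and some $\delta>0$,
\begin{equation}
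\label{eq:tangent}
\exp(tY)\theta\in B\quad\text{for }0<|t|<\delta.
\end{equation}
The points $b_i=\exp(t_iY)b$, with small distinct $t_i$, realize complete digraphs of every order. Hence $\kappa(A)=\infty$.

For $\G=\RR^d$, take $\mu=\mathsf{N}(0,s^2YY^\top+\eta^2I)$. The mean of $q(H)$ is $\prob(\theta+H-H'\in A)$, with $H'$ an independent copy of $H$. Since $A$ is closed, \eqref{eq:tangent} makes this tend to 0 as $\eta\to0$ and then $s\to0$.
\end{proof}

On other groups there may be no counterpart of the convex case.

\begin{thm}
\label{thm:none}
Let $\G$ be a connected Lie group whose Lie algebra has no subalgebra of codimension one. Then no hypothesis is safe at any level.
\end{thm}

\begin{proof}
Suppose $A$ is safe at some level. By Theorem~\ref{thm:char}, the interior $B$ of $A^c$ is nonempty. By connectedness it has a boundary point. In a chart around that point, choose an open Euclidean ball in $B$ that touches $\partial B$ at some $\theta$. Then $\theta$ is in the closure of $A$. The inward normal of the ball gives a nonzero linear form $\omega$ on the Lie algebra such that $\omega(Y)>0$ implies $\exp(tY)\theta\in B$ for all small $t>0$.

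Since $\ker\omega$ is not a subalgebra, it contains $Y,Z$ with $\omega([Y,Z])<0$. For small $t>0$,
\[
\exp(tY)\exp(tZ)\exp(-tY)\exp(-tZ)\exp(W)=e,\qquad W=-t^2[Y,Z]+O(t^3),
\]
so $\omega(W)>0$. Perturb the first four exponents into $\{\omega>0\}$ and adjust $W$ continuously. This gives arbitrarily small $Y_1,\ldots,Y_5$ with $\omega(Y_l)>0$ and $\exp(Y_1)\cdots\exp(Y_5)=e$.

Write each factor as $\exp(Y_l/r)^r$ with $r$ large. We get $s_1\cdots s_n=e$ with every $s_i\theta\in B$, and all the products $s_i\cdots s_n$ as near $e$ as we like. For a fixed $b\in B$, the points $b_i=s_i\cdots s_nb$ then lie in $B$ and satisfy \eqref{eq:cycle}, a contradiction.
\end{proof}

A real Lie algebra with a subalgebra of codimension one has a quotient isomorphic to $\RR$, the nonabelian two-dimensional algebra, or $\mathfrak{sl}_2(\RR)$ \citep{hofmann1965}. So, for $d\ge3$, Theorem~\ref{thm:none} applies to the rotations $\mathrm{SO}(d)$, the rigid motions $\mathrm{SE}(d)$, and $\mathrm{SL}(d,\RR)$.

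\section{When does fiducial marginalization work?}
\label{S:marginal}

Upper and lower confidence limits require a hypothesis and its complement both to be safe. In this section $\G$ is a connected Lie group.

\begin{defn}
A Borel set $A$ is a \emph{half-space} if there are a smooth transitive action of $\G$ on $\RR$ and numbers $t,k$ such that
\[
\{\theta:\theta\cdot t<k\}\subseteq A\subseteq\{\theta:\theta\cdot t\le k\}.
\]
\end{defn}

Up to their boundaries, these are translates of the half-space semigroups of Lie theory \citep{hilgert1989}. Lie classified the transitive actions of connected Lie groups on the line \citep[see][Sec.~4.1]{ghys2001}. After factoring out the kernel and changing coordinates, there are three: the translations, the increasing affine maps, and the universal cover of $\mathrm{PSL}(2,\RR)$ acting on the universal cover of the projective line.

That half-spaces are calibrated is essentially the monotone reduction argument of \citet{dawid1982}. The new part of the next theorem is the converse, which needs only one level and no regularity of $A$.

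\begin{thm}
\label{thm:half}
Suppose $A$ and $A^c$ are both hypotheses. The following are equivalent: (i) both are safe at some level $\alpha\in(0,1)$; (ii) both are safe at every level; (iii) $A$ is a half-space.
\end{thm}

\begin{proof}
Assume (iii). The orbit map is open, so the interior of $A^c$ is $B=\{\theta:\theta\cdot t>k\}$. The set $\{\theta:\theta\cdot t=k\}$ is a coset of a closed subgroup of codimension one, so it is null. Being connected, $\G$ acts by increasing maps. If $\theta\in A$ and $s\in\theta^{-1}B$, then $\theta s\cdot t>\theta\cdot t$, so $s\cdot t>t$. Products of such $s$ have the same property and cannot equal $e$. So Theorem~\ref{thm:char}(b) applies to $A$, and by symmetry to $A^c$. This gives (ii), which implies (i).

Now assume (i). Let $N$ and $P$ be the interiors of $A$ and $A^c$, and let $F$ be their common boundary $\partial A$. It is nonempty by connectedness, and null by Theorem~\ref{thm:char}. That theorem also forbids cycles \eqref{eq:cycle} with $B=P$ and $\theta\in N\cup F$, and with $B=N$ and $\theta\in P\cup F$.

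Every point of $F$ is a limit of points of $N$. If not, it has an open neighborhood lying almost entirely in $P$ and containing some $\theta\in A$. Then $g\theta,g^{-1}\theta\in P$ for almost every $g$ near $e$, and the pair $b,gb$, with $b\in P$, is a forbidden 2-cycle. Likewise every point of $F$ is a limit of points of $P$. Consequently, an open set that misses one of $N,P$ lies in the other. Left translation preserves all these properties, so we may assume $e\in F$.

\emph{Step 1: $N=P^{-1}$.} Suppose $s,s^{-1}\in P$. Choose $b\in P$ so near $e$ that $sb\in P$. Then $b,sb$ is a forbidden 2-cycle at $e$. So the open set $P^{-1}$ misses $P$ and lies in $N$. Likewise $N^{-1}\subseteq P$. Hence $N=P^{-1}$ and $F=F^{-1}$.

Write $x\to y$ when $xy^{-1}\in P$. No cycle $(x_i)$ has a common out-neighbor $y$, since the points $x_iy^{-1}\in P$ would form a forbidden cycle at $e$. No cycle has a common in-neighbor, by the same argument with $N$.

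\emph{Step 2: $F$ is a subgroup and $PF=P$.} Fix $k\in F$. Call $z$ \emph{concordant} if it is a common out-neighbor or a common in-neighbor of $e$ and $k$. Call it \emph{discordant} if $e\to z\to k$ or $k\to z\to e$. We claim that the two kinds cannot both exist.

Suppose $z$ is concordant and $z'$ is discordant. Exchanging $P$ and $N$ reverses all arrows, so assume $e\to z$ and $k\to z$. Since $F$ is nowhere dense, we can move $z'$ slightly so that $z'\to z$ or $z\to z'$. These relations persist when $k$ is replaced by a nearby $k'$. Label $\{e,k'\}=\{x,y\}$ so that $x\to z'\to y$. By taking $k'$ in $P$ or in $N$, we can direct the arrow between $x$ and $y$ either way.
\begin{itemize}
\item If $z'\to z$, choose $y\to x$. The cycle $x\to z'\to y\to x$ has the common out-neighbor $z$.
\item If $z\to z'$, choose $x\to y$. The cycle $y\to z\to z'\to y$ has the common in-neighbor $x$.
\end{itemize}
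Both are impossible, which proves the claim.

Suppose no point is concordant. Then $kN\cap N=\varnothing$, so both $kN$ and $k^{-1}N$ lie in $P$. Take $\theta\in N$, $b\in P$ near $k$, and $b'\in P$ near $e$. Then $bb'^{-1}\theta$ and $b'b^{-1}\theta$ lie in $P$, a forbidden 2-cycle.

So no point is discordant. This means that $kP$ misses $N$ and $kN$ misses $P$, so $kP\subseteq P$ and $kN\subseteq N$. The same holds for $k^{-1}\in F$. Hence $kP=P$, $kN=N$ and $kF=F$. Thus $F$ is a closed subgroup, and taking inverses gives $NF=N$ and $PF=P$.

\emph{Step 3: the action.} The connected manifold $\G/F$ is the disjoint union of the point $t=eF$ and the nonempty open sets $N/F$ and $P/F$. A connected manifold without boundary that is separated by a point is diffeomorphic to $\RR$. So $N/F$ and $P/F$ are the two half-lines at $t$. With the appropriate orientation, $N=\{\theta:\theta\cdot t<t\}$ and $N\cup F=\{\theta:\theta\cdot t\le t\}$. Undoing the left translation changes only the threshold, so (iii) holds.
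\end{proof}

\begin{cor}
\label{cor:cd}
Let $\psi:\G\to\RR$ be Borel with null level sets, and let $C_x(k)=\fid_x\{\psi\le k\}$ be its marginal fiducial distribution function. The following are equivalent.
\begin{itemize}
\item[(i)] For some $\alpha\in(0,1)$, each of the events $C_X(\psi(\theta))\le\alpha$ and $C_X(\psi(\theta))\ge1-\alpha$ has $\prob_\theta$-probability at most $\alpha$, for every $\theta$ and every invariant model.
\item[(ii)] $C_X(\psi(\theta))$ is uniform under $\prob_\theta$, for every $\theta$ and every invariant model.
\item[(iii)] Every nonempty proper sublevel set $\{\psi\le k\}$ is a half-space.
\end{itemize}
\end{cor}

\begin{proof}
Put $V=C_X(\psi(\theta))$. If $\psi(\theta)\le k$, then $\fid_X\{\psi\le k\}\ge V$. If $\psi(\theta)>k$, then $\fid_X\{\psi>k\}\ge1-V$. So (i) makes every nonempty proper sublevel set and its complement safe, and in particular non-null. Theorem~\ref{thm:half} gives (iii).

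Under (iii), safety of $\{\psi\le\psi(\theta)\}$ gives $\prob_\theta(V\le\alpha)\le\alpha$ for all $\alpha$. As $k\uparrow\psi(\theta)$, $\fid_X\{\psi>k\}$ decreases to $1-V$. Safety of these sets gives $\prob_\theta(1-V<\alpha)\le\alpha$ for all $\alpha$. Hence (ii) holds, and (ii) implies (i).
\end{proof}

Consider regression with unknown scale. The two open sides of a half-space are connected, because stabilizers of a transitive action of a connected group on $\RR$ are connected. By Proposition~\ref{prop:convex} both sides are convex. Conversely, its proof shows that both sides of an affine hyperplane are safe. So the features that marginalize reliably are exactly those whose sublevel sets are affine half-spaces in $(\beta,\sigma)$. They include contrasts, quantiles and standardized effects $a^\top\beta/\sigma$.

Next consider a covariance matrix $\Sigma=LL^\top$, with $L$ in the group of lower triangular matrices with positive diagonal. This group is solvable, so only translation and affine actions arise. The translation actions are given by $\sum_ia_i\log L_{ii}$. In an affine action, the strictly triangular subalgebra maps onto the translations, so some matrix unit $E_{i+1,i}$ acts nontrivially. Conjugation by diagonal matrices forces the dilation factor to be $L_{i+1,i+1}/L_{ii}$, which determines $i$. The diagonal matrices commute and so have a common fixed point. Up to an affine change of coordinate, the action is therefore
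\[
L\cdot t=(L_{i+1,i}+tL_{i+1,i+1})/L_{ii}.
\]
In two dimensions, the corollary holds for the regression coefficient $L_{21}/L_{11}$ and for the correlation, an increasing function of $L_{21}/L_{22}$. It fails for $\Sigma_{12}$ and $\Sigma_{22}$.

\section{The worst case in particular models}
\label{S:single}

A hypothesis that is not safe may still behave well under a special error law. For the Behrens--Fisher problem, \citet{taraldsen2026} proved that the fiducial interval is conservative under normal sampling. Yet, on the product of two location--scale groups, $A=\{\beta_1\le\beta_2\}$ has $\kappa(A)=\infty$. Indeed, the one-parameter subgroup with $\sigma_i=e^{c_it}$ and $\beta_i=(e^{c_it}-1)/c_i$, where $c_1>c_2>0$, satisfies \eqref{eq:tangent} at the identity. So that result depends on the sampling model and cannot follow from invariance alone.

On the other hand, the multimodal error laws \eqref{eq:mixture} do arise in a standard model. Consider the regression $y=Z\theta+\xi$, with $\theta\in\RR^d$, $Z$ of full column rank, and independent standard Student errors $\xi_i$ on a fixed number $f>0$ of degrees of freedom. Here $T$ is the least squares estimator and $U$ is the residual vector.

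\begin{prop}
\label{prop:student}
Let $A\subseteq\RR^d$ be a closed hypothesis. Theorem~\ref{thm:rate} remains true if $\fcr(\alpha,A)$ is replaced by the supremum of $\prob_\theta\{\fid_X(A)\le\alpha\mid U=u\}$ over $\theta\in A$, designs $Z$ and residuals $u$ in this regression model.
\end{prop}

\begin{proof}
Only the lower bound needs proof. Since $\Gamma$ is open, the enlarged digraph in the proof of Theorem~\ref{thm:rate} is realized by distinct points $h_0,\ldots,h_n$. These have disjoint balls $E_j$ around them, with $E_i\times E_j\subseteq\Gamma$ for each arc. It suffices to find conditional error laws whose masses on the $E_j$ converge to the positive weights in \eqref{eq:mixture}.

Put $\gamma=f+1$. The density of $\mu_u$ is proportional to $\prod_i\{f+(z_i^\top h+u_i)^2\}^{-\gamma/2}$. Adding a vector in the column space of $Z$ to $u$ only translates this law, which leaves the distribution of $q(H)$ unchanged. So we may use arbitrary affine functions in the product.

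For each $j$, choose $d+1$ functions $\ell_{jk}(h)=z_{jk}^\top(h-h_j)$. For generic $z_{jk}$, any $d$ of these vectors are independent, and no $d+1$ of the functions have a common zero unless they share the index $j$. Shrink $E_j$ so that the $\ell_{ik}$ with $i\ne j$ are bounded away from zero on it. For $t,a_0,\ldots,a_n>0$, rescaling the rows of the design gives a density proportional to
\[
p_t(h)=\prod_{j,k}\{t^{-2}+a_j^2\ell_{jk}(h)^2\}^{-\gamma/2}.
\]
Substitute $h=h_j+v/(ta_j)$. Since $\gamma>1$, dominated convergence gives, as $t\to\infty$,
\[
\int_{E_j}p_t\sim c_j\,(ta_j)^{\gamma(d+1)-d}\prod_ia_i^{-\gamma(d+1)},
\]
with $c_j>0$ not depending on the $a_i$. We can therefore choose the $a_j$ to obtain any desired limiting ratios of these masses.

There is $\delta>0$ such that, at each point outside $\bigcup_jE_j$, at most $d$ of the $|\ell_{jk}|$ are below $\delta$. On that set, $p_t$ is at most a constant times the sum of all products of $d$ of its factors. Each such product has integral $O(t^{\gamma d-d})$ over $\RR^d$. So the mass outside the balls is negligible.
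\end{proof}

When all levels are considered, one typical model already detects every unsafe hypothesis. Give the error laws on $\G$ the total variation distance, which makes them a complete metric space.

\begin{prop}
\label{prop:generic}
There is a dense $G_\delta$ set of error laws $\mu$ with the following property. In the single model $X=\theta H$, $H\sim\mu$, a hypothesis is free of false confidence at every level if and only if it satisfies the conditions of Theorem~\ref{thm:char}(b).
\end{prop}

\begin{proof}
If $A$ violates those conditions, then it is not safe at every level, so \eqref{eq:free} fails at some $\theta\in A$. Apply Lemma~\ref{lem:blowup} to the corresponding cycle with $\eps=1/8$. By Markov's inequality and inner regularity, there are compact sets $C_i$ with $\mu_i(C_i)>3/4$ on which $\mu_{i+1}\{h':(h,h')\in\Gamma\}>1/2$. With $C=\bigcup_iC_i$, the continuous function $h\mapsto\lambda\{h'\in C:(h,h')\in\Gamma\}$ is then positive on $C$.

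Fix a countable base of relatively compact open sets. There are a finite union $V\supseteq C$ of basic sets and an integer $k\geq 1$ such that
\begin{equation}
\label{eq:gadget}
\lambda\{h'\in V:(h,h')\in\Gamma\}\ge\lambda(V)/k\quad\text{for all }h\in V.
\end{equation}
There are countably many pairs $(V,k)$. By Baire's theorem, it suffices to find, for each pair, a dense open set of laws under which every $(A,\theta)$ satisfying \eqref{eq:gadget} has false confidence.

Take any compactly supported error law $\mu'$, and cover its support by $Vg_1,\ldots,Vg_r$. Let $\mu''$ be the equal mixture of the right translates, by the $g_i$, of normalized Haar measure on $V$. The laws $\mu=(1-\eta)\mu'+\eta\mu''$, $0<\eta<1$, are dense. The set $\Gamma$ is invariant under right translation of both coordinates. So \eqref{eq:gadget} gives $q\le1-c$ on $\bigcup_iVg_i$, where $c=\eta/(rk)$, and this set has $\mu$-measure 1. For every law within distance $c/3$ of $\mu$, we then have $q(H)\le1-2c/3$ with probability at least $1-c/3$. This is false confidence at level $1-2c/3$.
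\end{proof}

\section{Conclusion}

The reliability that invariance gives to a fiducial probability is measured by one number, the multiplier of the hypothesis. At conventional levels there is no false confidence when it equals 1, an inflation by exactly that factor repairs the probability when it is finite, and no inflation suffices when it is infinite. On connected Lie groups, two-sided reliability requires one of three actions on the line. Outside these cases, a guarantee must come from special properties of the error law, or from a different calculus such as that of possibilistic inferential models.

Two questions remain. For $\alpha\ge1/(\kappa+1)$, where the worst-case rate is already at least $1/2$, we have in general only a lower bound. And the supremum over a restricted class of models, such as two independent samples, may be smaller than the one found here and may need a different invariant.

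\end{document}
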